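# On cross-validation of the penalized estimator for current duration data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under stationary incidence, a survival function $S_0$ is recovered from the density $f_0$ of current durations as $S_0=f_0/f_0(0)$. The Woodroofe–Sun estimator of $f_0(0)$ requires a penalty whose best order depends on the unknown behavior of $S_0$ at zero. We study the choice of this penalty by least-squares cross-validation over its whole range, assuming that $1-S_0(x)\sim c_0x^k$ for some unknown $k>0$. The resulting estimator of $f_0(0)$ converges at the rate $n^{-k/(2k+1)}$, with no logarithmic loss, and we identify its limit distribution. For every $k$, this distribution has upper tail exponent $1-\sqrt{2/e}\approx0.142$. At a point where $S_0$ has a negative derivative, we also obtain the limit distribution of the estimator of $S_0$. Although that estimator converges in distribution at a polynomial rate, its mean squared error is asymptotic to an explicit multiple of $(\log n)^{-2}$. The proofs rest on a leave-one-out version of the switch relation.

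**MSC2020 subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Current duration data, Grenander estimator, penalized likelihood, cross-validation, least concave majorant.

## 1. Introduction

A cross-sectional survey without follow-up records only the time $X$ that has elapsed since an initial event, such as the start of an attempt at pregnancy [8]. The quantity of interest is the survival function $S_0$ of the complete duration. If incidence is stationary and $\mu$ denotes the mean duration, then $X$ has the decreasing density $f_0=S_0/\mu$. Hence

$$S_0(x)=f_0(x)/f_0(0),$$

and an error in estimating $f_0(0)$ affects the entire curve.

The Grenander estimator $\hat f_n$ [5] is inconsistent at zero. Woodroofe and Sun [20] corrected this by subtracting $n\alpha f(0+)$ from the log-likelihood. When $1-S_0(x)$ is of order $x^k$, a penalty $\alpha$ of order $n^{-(k+1)/(2k+1)}$ gives the rate $n^{-k/(2k+1)}$. Chan, Ling and Yam [4] derived the corresponding limit distribution for the estimator of $S_0$. These results use a deterministic penalty that depends on $k$. The plug-in rule of [18] estimates the constant in a penalty of order $n^{-2/3}$, and the tuning of the alternative estimator in [9] also depends on $k$.

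Since $k$ is hard to determine, [4] recommends least-squares cross-validation [3, 14], and implements it on a grid between $0.2n^{-2/3}$ and $2n^{-2/3}$. We know of no theory for this recommendation. Moreover, that grid has the order appropriate to $k=1$. In this article we ask whether cross-validation can find the right order by itself.

Optimality theorems for cross-validation, such as [16], do not answer the question. They compare integrated losses, whereas our target is the value at one point. Near its best order, the penalty changes the criterion only by terms of order $1/n$, far below the typical integrated squared error $n^{-2/3}$ of $\hat f_n$.

We obtain three results for the unrestricted search, each for a fixed $S_0$ with $1-S_0(x)\sim c_0x^k$.

1. Cross-validation selects a penalty of the right order for every $k>0$. The estimator of $f_0(0)$ has a limit distribution at the rate $n^{-k/(2k+1)}$ (Theorem 3.3).
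2. The upper tail of this distribution has exponent $1-\sqrt{2/e}$. In particular, its moment of order $1/7$ is infinite (Theorem 3.4).
3. With probability of exact order $(\log n)^{-2}$, the two smallest observations lead cross-validation to keep the spike at zero. This event determines the asymptotic risk of the estimator of $S_0(x_0)$ when $S_0'(x_0)<0$ (Theorem 3.5).

The main tool is an exact leave-one-out switch relation. It shows that the limiting criterion charges two units for each face of a concave majorant. This is related to the degrees of freedom of isotonic regression [10] and to the parametric equivalence of cross-validation and Akaike's criterion [17]. The random walk with steps $\chi_1^2-2$, which governs overfitting by Akaike's criterion [15, 19], appears here through the Poisson description of concave majorants in [1, 6, 11].

Section 2 defines the estimators and gives a finite-sample representation of the criterion. Section 3 states the asymptotic results, and Section 4 discusses their scope. All proofs are in the appendices.

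## 2. The penalized estimator and its cross-validation

### 2.1. Penalized NPMLE

Let $X_1,\dots,X_n$ be independent with density $f_0$, distribution function $F_0$ and order statistics $X_{(i)}$. For $0\le\alpha<X_{(n)}$, let $\hat f_{n,\alpha}$ maximize

$$\sum_{i=1}^n\log f(X_i)-n\alpha f(0+)$$

over left-continuous decreasing densities. Values at zero are understood as right limits. The penalty acts by truncating the Grenander estimator.

**Lemma 2.1.** *Put $\gamma(\theta)=\int(\hat f_n\wedge\theta)$. The equation $\gamma(\theta)\{1-\gamma(\theta)\}=\alpha\theta$ defines a decreasing bijection $\alpha\mapsto\theta_\alpha$ from $[0,X_{(n)})$ onto $(0,\hat f_n(0)]$, and*

$$\hat f_{n,\alpha}=(\hat f_n\wedge\theta_\alpha)/\gamma(\theta_\alpha).$$

We call $\theta_\alpha$ the *level*. At $\alpha=X_{(n)}$ we define the estimator by continuity, as the uniform density on $[0,X_{(n)}]$.

### 2.2. Least-squares cross-validation

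Let $\hat f^{-i}_{n,\alpha}$ be the penalized estimator computed without $X_{(i)}$. With its usual normalization, the criterion is

$$\mathrm{CV}(\alpha)=\int\hat f_{n,\alpha}^2-\frac2n\sum_{i=1}^n\hat f^{-i}_{n,\alpha}(X_{(i)}).$$

Let $\hat\alpha_n$ be any measurable minimizer over $[0,X_{(n-1)}]$. We call a level *admissible* if it corresponds to a penalty in this range. Define

$$\hat\theta_n=\theta_{\hat\alpha_n},\qquad \hat f_n^{CV}=\hat f_{n,\hat\alpha_n},\qquad \hat S_n^{CV}(x)=\frac{\hat f_n^{CV}(x)}{\hat f_n^{CV}(0)}=1\wedge\frac{\hat f_n(x)}{\hat\theta_n}.$$

Put $Z_0=0$ and $Z_j=nX_{(j)}$, and let $N$ be the counting function of $Z_1,\dots,Z_n$. The left derivative of its least concave majorant is $g(t)=\hat f_n(t/n)$. Let $g_i$ be the corresponding derivative when $Z_i$ is deleted. For $a>0$, define

$$
\begin{aligned}
M(a)&=\max_{j\ge0}(j-aZ_j),\\
K(a)&=\max\{j:j-aZ_j=M(a)\},& U(a)&=Z_{K(a)},\\
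L(a)&=\min\{j:j-aZ_j>M(a)-1\},& R(a)&=K(a)-L(a).
\end{aligned}
$$

Then $M(a)=\int(g-a)_+$, $K(a)=M(a)+aU(a)$, and $M'=-U$ almost everywhere. The switch relation [7] says that $g(Z_i)\ge a$ if and only if $i\le K(a)$. Its leave-one-out version is as follows.

**Lemma 2.2.** *We have $g_i(Z_i)\ge a$ if and only if $i\le L(a)$. Moreover, if $U(a_-)>U(a_+)$, then*

$$\int_{a_-}^{a_+}R\ \ge\ \frac{L(a_-)-K(a_+)}{U(a_-)-U(a_+)}.\tag{2.1}$$

For a given $\alpha$, write $\theta=\theta_\alpha$ and $m=M(\theta)$. Let $n\theta_1/(n-1)$ be the level when $X_{(1)}$ is deleted. Set $Q=\int\hat f_n^2$ and

$$\Psi(\theta)=2\int_2^\theta(R-M),\qquad H(\theta)=\int_{\theta_1}^\theta L,\qquad D=\int_0^\theta R+H(\theta).$$

Integrals are oriented, and the base point $2$ is only a convenience. Finally, put

$$V(\theta)=n\,\mathrm{CV}(\alpha)+(n+2)Q-2\int_0^2R-2\int_2^\infty M.\tag{2.2}$$

Thus $\hat\theta_n$ minimizes $V$ over the admissible levels.

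**Proposition 2.3.** *(a) For every admissible level,*

$$0\le H(\theta)\le\theta,\qquad 0\le\theta-\theta_1\le\frac{\theta}{K(\theta)},\qquad H(\theta)+\int_{\theta_1}^\theta R\ge\Big(1-\frac mn\Big)\theta_1 .$$

*(b) Write $V=\Psi+2H+\Delta$. There are universal constants $C,n_0$ such that, if $n\ge n_0$ and $m\le n/4$, then $\Delta(\theta)\ge-C(Q+\theta m^2/n)$ and*

$$|\Delta(\theta)|\le C\left\{\frac{Q(m+1)}{K(\theta)}+\frac{(Q+\theta)m^2+(m+1)D+\int_\theta^\infty K}{n}\right\}.$$

### 2.3. Assumptions for asymptotic results

- $C_S1$: $0<\mu=\int_0^\infty S_0<\infty$.
- $C_S2$: $1-S_0(x)\sim c_0x^k$ as $x\downarrow0$, for some $c_0>0$ and real $k>0$.
- $C_S3$: $S_0$ is differentiable at $x_0>0$, with $S_0(x_0)>0$ and $S_0'(x_0)<0$.

For example, $C_S2$ holds with $k=1$ when $f_0$ is exponential and with $k=2$ when $f_0$ is half-normal. We write

$$r_n=\Big(\frac{c_0\mu^k}{k+1}\Big)^{1/(2k+1)}n^{-k/(2k+1)}.$$

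## 3. Asymptotic distributions and risk

### 3.1. Preliminaries

Let $W$ be a standard Brownian motion. A *face* of a concave majorant is a maximal linear piece, described by its length and increment.

**Proposition 3.1** ([6]; Theorem 1 and Corollaries 2–3 in [11]; Theorem 6 in [1]).

*(a) The faces of the concave majorant of $W$ on $[0,T]$ have distinct slopes and total length $T$. They can be enumerated so that, given their lengths, their increments are independent centered normal variables with variances equal to the lengths. Their mean measure is $t^{-1}dt\,\mathbb P(W(t)\in dx)$ on $t<T$.*

*(b) Up to an independent exponential time with mean $T$, the faces form a Poisson process with intensity $e^{-t/T}t^{-1}dt\,\mathbb P(W(t)\in dx)$. On $[0,\infty)$, they form a Poisson process with intensity $t^{-1}dt\,\mathbb P(W(t)\in dx)$ on $x>0$.*

*(c) For a unit-rate Poisson counting process with arrival times $Z_j$, the faces, with length $z$ and increment $j$, form a Poisson process with intensity $j^{-1}\mathbb P(Z_j\in dz)$ on $z<j$.*

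**Proposition 3.2** ([7, 12]). *Under $C_S1$ and $C_S3$,*

$$n^{1/3}\mu\{\hat f_n(x_0)-f_0(x_0)\}\xrightarrow{d}\mathbb Y_0:=|4\mu S_0(x_0)S_0'(x_0)|^{1/3}\,\mathbb Y,$$

*where $\mathbb Y$ is the location of the maximum of a two-sided Brownian motion minus $t^2$.*

### 3.2. The cross-validated estimator

For $s\in\mathbb R$, put

$$\mathcal M(s)=\max_{t\ge0}\{W(t)-t^{k+1}-st\}.$$

Let $\nu$ be the counting measure of the slopes of the faces of the concave majorant of $W(t)-t^{k+1}$. With the convention $\nu[0,s)=-\nu[s,0)$ for $s<0$, define

$$\Gamma(s)=2\nu[0,s)-2\int_0^s\mathcal M(u)\,du .$$

As the level rises, the integral records the improvement in fit, and the first term charges two units for each additional face.

**Theorem 3.3.** *The process $\Gamma$ has an almost surely unique minimizer $\xi_k$. Under $C_S1$ and $C_S2$,*

$$\left(\frac1{r_n}\Big\{\frac{\hat f_n^{CV}(0)}{f_0(0)}-1\Big\},\ \frac{nr_n\hat\alpha_n}{\mu}\right)\xrightarrow{d}\big(\xi_k,\ \mathcal M(\xi_k)\big).$$

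Since $0<\mathcal M(\xi_k)<\infty$, the selected penalty has exact order $n^{-(k+1)/(2k+1)}$ in probability.

**Corollary 3.1.** *Assume $C_S1$–$C_S3$.*

*(a) If $k<1$, then $r_n^{-1}\{\hat S_n^{CV}(x_0)-S_0(x_0)\}\xrightarrow{d}-S_0(x_0)\xi_k$.*

*(b) If $k=1$, then $n^{1/3}\{\hat S_n^{CV}(x_0)-S_0(x_0)\}\xrightarrow{d}\mathbb Y_0-(c_0\mu/2)^{1/3}S_0(x_0)\xi_1$, where $\mathbb Y_0$ and $\xi_1$ are independent.*

*(c) If $k>1$, then $n^{1/3}\{\hat S_n^{CV}(x_0)-S_0(x_0)\}\xrightarrow{d}\mathbb Y_0$.*

In case (c), the limit is the same as if $f_0(0)$ were known.

### 3.3. The tail of the limit distribution

**Theorem 3.4.** *Let $\kappa=1-\sqrt{2/e}$. For every $k>0$, as $s\to\infty$,*

$$\mathbb P(\xi_k>s)=s^{-\kappa+o(1)},\qquad \mathbb P(\xi_k<-s)=O\big(\exp(-cs^{2+1/k})\big)$$

*for some $c>0$. Hence $\mathbb E|\xi_k|^q$ is finite for $0<q<\kappa$ and infinite for $q>\kappa$.*

### 3.4. Exact asymptotic risk

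For $0<u<1$, define

$$\psi(u)=\max\left\{\frac14,\ \sup_{0\le d<1-2u}\Big[\frac2{1+d}-\frac u{(u+d)^2}-\frac1{1-u}\Big]\right\},$$

where an empty supremum is $-\infty$. Then $1/4\le\psi\le1$. Put $c_*=\frac12\int_0^1\psi^2\approx0.033$.

**Theorem 3.5.** *Under $C_S1$ and $C_S2$, for every fixed $\varepsilon>0$,*

$$\mathbb P\big(|\hat f_n^{CV}(0)-f_0(0)|>\varepsilon\big)\sim\frac{c_*(2+1/k)^2}{(\log n)^2}.$$

*If $C_S3$ also holds, then for every $q>0$,*

$$\mathbb E\big|\hat S_n^{CV}(x_0)-S_0(x_0)\big|^q\sim\frac{c_*(2+1/k)^2\,S_0(x_0)^q}{(\log n)^2}.$$

To see the mechanism, take $\mu=1$. Raising the level from its best value to $2$ increases $V$ by about $\log(1/r_n)$. If the two smallest observations are very close to zero, raising it further decreases $V$ by about $\psi(Z_1/Z_2)/Z_2$. When this gain exceeds the cost, the spike is kept and $\hat S_n^{CV}(x_0)$ is nearly zero. A mild lower bound on the penalty prevents this.

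**Corollary 3.2.** *Assume $C_S1$–$C_S3$ and let $0<\varepsilon<k/(2k+1)$. If the search is restricted to $[n^{\varepsilon-1}\wedge X_{(n-1)},X_{(n-1)}]$, then Theorem 3.3 and Corollary 3.1 remain valid. The mean squared error of the estimator of $S_0(x_0)$ is then $O(n^{-c})$ for some $c>0$.*

## 4. Discussion

Cross-validation finds the right order of the penalty without knowledge of $k$, which supports the recommendation in [4]. However, its errors are very heavy-tailed. The lower bound in Corollary 3.2 removes the logarithmic risk and needs only a lower bound on $k$, but it leaves the tail in Theorem 3.4 unchanged. Our theorems do not concern the narrow grid used in [4].

All statements are for a fixed $S_0$. We do not claim uniformity over $k$; related problems of uniform adaptation carry an iterated-logarithm cost [2]. Also, $c_*$ is small, so errors that vanish polynomially may dominate the risk at practical sample sizes. We have not examined this numerically.

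The histogram and local Grenander estimators of $S_0$ in [4] are also of the form $1\wedge(\hat f_n/\theta)$. Lemma 2.2 is available for them, but their levels respond differently to deletion, and their cross-validation requires a separate analysis.

## Appendix A: Proofs for Section 2

*Proof of Lemma 2.1.* The function $\gamma(\theta)/\theta$ is positive and nonincreasing, with limit $X_{(n)}$ at zero. The function $1-\gamma(\theta)$ decreases strictly from $1$ to $0$. This gives the bijection, and the case $\alpha=0$ is immediate.

For $\alpha>0$, [20] shows that the values of $\hat f_{n,\alpha}$ at the observations are those of the Grenander estimator of the points $\alpha+\gamma X_{(i)}$. Here $\gamma$ is the unique positive root of

$$1-\gamma=\max_i\frac{\alpha i/n}{\alpha+\gamma X_{(i)}}.$$

Take $\theta=\theta_\alpha$ and $\gamma=\gamma(\theta)$. Then $\max_i(i/n-\theta X_{(i)})=1-\gamma=\alpha\theta/\gamma$, so $\theta=\max_i (i/n)/(X_{(i)}+\alpha/\gamma)$. Hence this $\gamma$ is the root. Shifting the data by $\alpha/\gamma$ replaces the slopes $\hat f_n$ by $\hat f_n\wedge\theta$, and multiplying the data by $\gamma$ divides them by $\gamma$. □

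*Proof of Lemma 2.2.* By the switch relation for the reduced sample, $g_i(Z_i)\ge a$ is equivalent to

$$\max_{j\ge i}(j-1-aZ_j)\ge\max_{j<i}(j-aZ_j).$$

This holds exactly when the right side is at most $M(a)-1$, that is, when $i\le L(a)$. Consequently $R(a)=\#\{i:g_i(Z_i)<a\le g(Z_i)\}$.

Let $K(a_+)<i\le L(a_-)$, and put $a'=g_i(Z_i)$ and $a''=g(Z_i)$. Then $a_-\le a'\le a''<a_+$. Let $j_1<i$ index the left end of the face with slope $a''$, and let $j_2=K(a')$. Then $K(a_+)\le j_1<j_2\le K(a_-)$, and

$$j_1-a'Z_{j_1}\le j_2-a'Z_{j_2}-1,\qquad j_1-a''Z_{j_1}\ge j_2-a''Z_{j_2}.$$

Subtracting gives $(a''-a')\{U(a_-)-U(a_+)\}\ge1$. Summing over $i$ proves (2.1). □

*Proof of Proposition 2.3.* By continuity we may assume $0<\alpha<X_{(n-1)}$. Let $M_i$ be the function $M$ computed without $Z_i$. Then $M_1=(M-1)_+\le M_i\le M$. Lemma 2.1 gives

$$\hat f_{n,\alpha}(x)=\frac{n\{g(nx)\wedge\theta\}}{n-m},\qquad \hat f^{-i}_{n,\alpha}(x)=\frac{n\{g_i(nx)\wedge\theta_i\}}{n-1-m_i},$$

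where $m_i=M_i(\theta_i)$ and $\Phi(\theta)=\Phi_i(\theta_i)=\alpha$, with

$$\Phi(a)=\frac{M(a)\{n-M(a)\}}{n^2a},\qquad \Phi_i(a)=\frac{M_i(a)\{n-1-M_i(a)\}}{n(n-1)a}.$$

The functions $\{n-M(a)\}/a$ and $\{n-1-M_i(a)\}/a$ are nonincreasing. Thus $\Phi$ and $\Phi_i$ decrease strictly while positive.

(a) Since $\Phi_1\le\Phi$, we have $\theta_1\le\theta$. Put $\gamma=1-m/n$ and $\delta=m/\theta$. Then $n\alpha=\delta\gamma$ and $\theta=\max_j j/(Z_j+\delta)$, with the maximum attained at $K(\theta)$. Define $\theta_*=\max_j(j-1)/(Z_j+\delta)$. It satisfies

$$\theta\{1-1/K(\theta)\}\le\theta_*\le\theta(1-1/n),\qquad M_1(\theta_*)=\delta\theta_*.$$

Hence $n\Phi_1(\theta_*)=\delta\{1-\delta\theta_*/(n-1)\}\ge n\alpha$, so $\theta_*\le\theta_1$.

For $\theta_*<a\le\theta$ and $j=K(\theta)$, we have $j-aZ_j\ge\delta a>M(a)-1$. Therefore

$$L(a)\le K(\theta)\quad\text{on }(\theta_*,\theta].\tag{A.1}$$

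The first two assertions follow.

Next, $m_1\ge m-1$ and $\Phi_1(\theta_1)=\alpha$ imply $m_1\ge(1-1/n)\delta\theta_1$. Thus

$$M(\theta_1)-\delta\theta_1\ge\gamma.\tag{A.2}$$

On $[\theta_1,\theta]$ we have $K(a)=a\{U(a)+M(a)/a\}\ge\theta_1\{U(a)+\delta\}$. Integration gives $\int_{\theta_1}^\theta K\ge\theta_1\{M(\theta_1)-\delta\theta_1\}\ge\gamma\theta_1$, which is the third assertion.

(b) If $a\le g_i(Z_i)$, then $M_i(a)=M_1(a)$, so $a\le\theta_i$ is equivalent to $a\le\theta_1$. With $A=\int_0^\theta K$, Lemma 2.2 gives

$$\sum_i g_i(Z_i)\wedge\theta_i=\int_0^{\theta_1}L=A-D.$$

Also $\int(g\wedge\theta)^2=2\int_0^\theta(K-M)=A-\theta m$, and $\int_0^\infty K=nQ$.

The relations $\Phi_1(\theta_1)=\Phi(\theta)$ and $\theta_1\le\theta$ give $m_1\le m$. Hence $M\le m+1\le(n-1)/2$ on $[\theta_1,\theta]$, and $\Phi_1\le\Phi_i\le\Phi$ there. It follows that $\theta_1\le\theta_i\le\theta$ and $m_i\le m+1$.

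Compare the equations

$$m_i\Big(1-\frac{m_i}{n-1}\Big)=n\alpha\theta_i,\qquad m\Big(1-\frac mn\Big)=n\alpha\theta.$$

By (a), their right sides differ by at most $m/K(\theta)$. Thus $|m_i-m|\le Cm/K(\theta)$, and

$$\frac n{n-1-m_i}=\frac1\gamma+\frac1n+O\Big(\frac{m+1}{nK(\theta)}\Big).$$

Substitution yields

$$n\,\mathrm{CV}(\alpha)=\frac{A-\theta m}{\gamma^2}-\frac{2(A-D)}\gamma-\frac{2(A-D)}n+O\Big(\frac{Q(m+1)}{K(\theta)}\Big).$$

Using $A+\theta m=nQ-2\int_\theta^\infty M$, we obtain

$$\Delta=A(\gamma^{-1}-1)^2+2D(\gamma^{-1}-1)+\frac2n\Big(D+\int_\theta^\infty K\Big)-\theta m(\gamma^{-2}-1)+O\Big(\frac{Q(m+1)}{K(\theta)}\Big).$$

The first three terms are nonnegative, $A\le nQ$, and $m+1\le2K(\theta)$. Both bounds follow. □

The next lemma covers large penalties.

**Lemma A.1.** *For all $\alpha\in[0,X_{(n-1)}]$,*

$$\mathrm{CV}(\alpha)+Q\ge\|\hat f_{n,\alpha}-\hat f_n\|_2^2-Cn^{-1/2}\int\hat f_{n,\alpha}\hat f_n .$$

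*Proof.* Again assume $0<\alpha<X_{(n-1)}$. The optimality of the two estimators for their respective samples shows that $\log f(X_{(i)})-\alpha f(0)$ is no larger at $\hat f^{-i}_{n,\alpha}$ than at $\hat f_{n,\alpha}$. Hence

$$\hat f^{-i}_{n,\alpha}(X_{(i)})\le\hat f_{n,\alpha}(X_{(i)})\exp\Big(\frac{m_i}{n-1}-\frac mn\Big).$$

If $m_i\le m+1$, the exponent is at most $2/(n-1)$. Otherwise $\theta_i<\theta$, so $(n-1-m_i)/\theta_i\ge(n-1-m)/\theta$. The equation $\Phi_i(\theta_i)=\Phi(\theta)$ then bounds the exponent by $1/(n-1-m)$. The exponent is also at most $(n-m)/n$, and therefore at most $2n^{-1/2}$.

Finally, $n^{-1}\sum_i\hat f_{n,\alpha}(X_i)=\int\hat f_{n,\alpha}\hat f_n$, because $\hat f_{n,\alpha}$ is constant on each face. □

## Appendix B: Bounds for the criterion

The procedure is scale equivariant, so from now on $\mu=f_0(0)=1$. Write $r=r_n$, $y=\log(1/r)$ and $\Lambda(t)=nF_0(t/n)\le t$. Constants $c,C$ may depend on $S_0$ and change from line to line. An event holds *with high probability* if its complement has probability $O(n^{-c})$ for some $c>0$.

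The standard maximal inequality $\mathbb E\sup_{t\le u}|N(t)-\Lambda(t)|^4\le Cu^2$ for $u\ge1$, summed over dyadic intervals, gives

$$\sup_{\tau\ge1}\mathbb EB_\tau^4\le C,\qquad B_\tau:=\sup_t\frac{|N(t)-\Lambda(t)|}{\tau^{1/2}(1\vee t/\tau)^{3/4}}.\tag{B.1}$$

The same holds for a centered unit-rate Poisson process. Chernoff's bound for the events $\{Z_j\le j/a\}$ gives

$$\mathbb P(K(2)>x)\le Ce^{-cx},\quad \mathbb P(g(0)>x)\le C/x,\quad \mathbb P(g(Z_3)>x)\le C/x^3.\tag{B.2}$$

### B.1. Levels above $f_0(0)$

**Lemma B.1.** *Compute the functions of Section 2.2 from a unit-rate Poisson process, and let $0<d\le1$.*

*(a) We have $\mathbb EM(1+d)=1/(2d)$, $\mathbb ER(1+d)=1/d$ and $\mathbb EK(1+d)\le C/d^2$. Also $\mathbb P(M(1+d)\le x)\le C(1+x)d$.*

*(b) For $\varepsilon,d'>0$ and $v\ge1$, with probability at least $1-C_\varepsilon v^{-3}$,*

$$\Psi(1+d)-\Psi(1+d')\ge(1-\varepsilon)\log(d/d')\quad\text{for all }d\in[d'e^v,1].$$

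*(c) As $d\downarrow0$, $\inf_{[1+d,2]}\Psi/\log(1/d)\to-1$ in probability.*

*Proof.* (a) By the Pollaczek–Khinchine formula, $M(a)$ is a sum of a random number of independent standard uniform variables, and this number equals $l$ with probability $(1-1/a)a^{-l}$. This proves the assertions about $M$. Differentiation gives $\mathbb EU(1+d)=1/(2d^2)$. Lemma 2.2 and Mecke's formula give

$$\mathbb EL(a)=\int\mathbb P(g(t)\ge a)\,dt=\mathbb EU(a).\tag{B.3}$$

Now use $K=M+aU$.

(b) By Proposition 3.1(c), the pairs (slope $a$, increment $j$) have intensity $a^{-1}p_j(a)\,da$, where $p_j(a)=e^{-j/a}(j/a)^j/j!$. Lagrange inversion gives $\sum_{j\ge1}p_j(a)=1/(a-1)$. Stirling's bound gives $p_j(1+u)\le j^{-1/2}e^{-ju^2/8}$ for $u\le1$.

Thus slopes $1+u$ have intensity $du/\{u(1+u)\}$. Given such a slope with $u\le1$, all moments of $ju^2$ are bounded uniformly in $u$, and $\mathbb P(j\le u^{-3/2})\le2u^{1/4}$.

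Put $\ell=\log(d/d')$. Since $M(a)=\sum(j-az)_+$ is a sum over faces, $2\int_{1+d'}^{1+d}M$ is a Poisson sum with mean $\ell$. A face with slope $1+u$ contributes nothing if $u\le d'$, at most $2ju^2(1\wedge d/u)$ if $d'<u\le1$, and at most $2j$ if $u>1$. Since $\sum_jj^{q-1}\mathbb P(Z_j<j/2)<\infty$, the $q$th cumulant is at most $C_q(1+\ell)$. The eighth moment therefore gives, for $\ell\ge1$,

$$\mathbb P\Big(\Big|2\int_{1+d'}^{1+d}M-\ell\Big|>\varepsilon\ell\Big)\le C_\varepsilon\ell^{-4}.\tag{B.4}$$

For $h>0$, divide $(1,2]$ into the cells $(1+e^{-(l+1)h},1+e^{-lh}]$. Call a cell good if it contains exactly one slope $\sigma=j/z$ and also contains $\sigma-1/z$. In that case, for $a\in(\sigma-1/z,\sigma]$, the value of $N(t)-at$ at the left end of this face exceeds $M(a)-1$. So $R(a)\ge j$ there, and the cell contributes at least $1$ to $\int R$.

Cells are good independently, with probabilities tending to $he^{-h}$ as $l\to\infty$. For small $h$, Hoeffding's inequality gives

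$$\mathbb P\Big(\int_{1+d'}^{1+d}R<(1-\varepsilon)\ell\Big)\le C_\varepsilon e^{-c_\varepsilon\ell}.\tag{B.5}$$

Sum (B.4) and (B.5) over the integers $\ell\ge\lfloor v\rfloor$ and the endpoint $d=1$. Since both integrals are monotone in $d$, this proves (b).

(c) The variable $\int_{1+d}^2R/\log(1/d)$ is nonnegative with mean one. By (B.5), it tends to one in probability. With (B.4), this gives $\Psi(1+d)/\log(1/d)\to-1$. Apply (b) with $v=\{\log(1/d)\}^{1/2}$. Since $2\int_{1+d}^{1+de^v}M$ has mean $v$, the infimum is $\Psi(1+d)-O_p(v)$. □

**Lemma B.2.** *For $1\le s\le1/r$, the sample can be coupled with a unit-rate Poisson process so that their functions $M,K,L$ agree on $[1+sr,\infty)$ with probability at least $1-Cs^{-1/2}$.*

*Proof.* Let $\tau=1/(sr^2)$. The total variation distance between the two point processes on $[0,\tau]$ is at most

$$\frac\tau n+\Big[\int_0^\tau\{1-f_0(t/n)\}^2dt\Big]^{1/2}\le Cs^{-1/2}.$$

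Here we used the standard bounds for Poissonization and for the Hellinger distance between Poisson processes [13]. For either process, $U(1+sr)>\tau$ implies $B_\tau\ge s^{1/2}$, which has probability at most $Cs^{-2}$. Otherwise the three functions depend only on the points in $[0,\tau]$. □

### B.2. Levels below $f_0(0)$

**Lemma B.3.** *There are constants $d_0,C_1>0$ with the following property. For $r\le d\le d_0$, put $\tau=C_1nd^{1/k}$ and $w=d\tau^{1/2}$, so that $w\ge cd/r$. Then $\mathbb E\int_{1-2d}^{1+d}R\le Cw$. With probability at least $1-C/w$,*

$$U(1-2d)\le\tau,\quad K(1-2d)\le2\tau,\quad M(1-2d)\le3d\tau,\quad \inf_{[1-2d,1-d]}\Psi\ge\Psi(1)+cw^2 .$$

*Proof.* Let $U^\circ$ be computed from $nX_1,\dots,nX_{n-1}$. Lemma 2.2 and exchangeability give $\mathbb EL(a)=\mathbb E\Lambda(U^\circ(a))$. Also $U^\circ\le U$, $\int_0^\infty(U-U^\circ)=1$, and $\Lambda$ is 1-Lipschitz. Hence, for any interval $I$,

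$$\mathbb E\int_IR\le1+\int_I\mathbb E\{(N-\Lambda)(U(a))\}\,da.\tag{B.6}$$

By $C_S2$, choose $C_1$ and $c_1<1$ such that $\Lambda(\tau)\le(1-3d)\tau$ and $\Lambda(c_1\tau)\ge(1-d/4)c_1\tau$. By concavity, $\Lambda(t)-at\le-dt$ for $t\ge\tau$ and $a\ge1-2d$. Since $N(U(a))\ge aU(a)$, it follows that

$$U(a)\le\tau(1\vee B_\tau/w)^4,\qquad |(N-\Lambda)(U(a))|\le\tau^{1/2}B_\tau(1\vee B_\tau/w)^3.$$

Together with (B.1) and (B.6), this proves the bound on the expectation.

The event $B_\tau\le c_1w/8$ has probability at least $1-Cw^{-4}$. On this event the first three inequalities hold. Moreover, $M(a)\ge N(c_1\tau)-ac_1\tau\ge c_1d\tau/8$ for $a\le1-d/2$, so $\int_{1-d}^1M\ge c_1w^2/16$. By Markov's inequality, $\int_{1-2d}^1R\le c_1w^2/32$ with probability at least $1-C/w$. This gives the last inequality. □

**Lemma B.4.** *For sufficiently small $\eta>0$, the following hold with high probability.*

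*(a) $1+r^{1/2}\le g(0)\le n^\eta$ and $Q\le3$.*

*(b) Every $\theta\in[1-rn^\eta,g(0)]$ is admissible and satisfies $m\le n^{1/2}$ and*

$$|\Delta(\theta)|\le C(m+1)/K(\theta)+n^{-\eta}\le C.$$

*Moreover, uniformly in $s\ge1$,*

$$\mathbb P(\hat\theta_n<1-sr)\le C/s+O(n^{-c}).\tag{B.7}$$

*Proof.* The bounds on $g(0)$ follow from Lemmas B.1(a) and B.2 and from (B.2). With high probability $K(2)\le n^\eta$, and $Q\le2+g(0)K(2)/n$. This proves (a).

By (B.6), $\mathbb E\int_0^2R\le Cn^{1/2}$. So $D\le n^{1/2+\eta}$ for all levels, with high probability. Lemma B.3 gives, with high probability, $K(\theta)\le r^{-2}n^{C\eta}$ and $m\le r^{-1}n^{C\eta}$ on the range in (b). Since $r^{-1}$ has order $n^{1/2-1/(4k+2)}$, the bounds in (b) follow from Proposition 2.3. Admissibility holds because $\alpha\le m/(n\theta)\to0$, while $X_{(n-1)}\ge c$ with high probability.

To prove (B.7), we compare other levels with level $1$, for which $V(1)\le\Psi(1)+C$. On the event in Lemma B.3, every $\theta\in[1-2d,1-d]$ has $m^2/n\le9C_1d_0^{1/k}w^2$. If $d_0$ is small enough, then $m\le n/4$, and the lower bound on $\Delta$ gives

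$$V(\theta)-V(1)\ge cw^2-C.$$

Summing the exceptional probabilities over $d=2^jsr\le d_0$ excludes the levels in $[1-d_0,1-sr]$, apart from probability $C/s$.

For the remaining levels, fix $x>0$ with $f_0(2x)>1-d_0$ and $2F_0(x/2)>F_0(x)$. Let $\hat F_n$ be the distribution function of $\hat f_n$. By Marshall's lemma, with high probability,

$$\|\hat F_n-F_0\|_\infty\le n^{-1/4}.\tag{B.8}$$

Then $\hat f_n(x)\ge1-d_0$, so $\hat f_{n,\alpha}$ is constant on $[0,x]$ whenever $\theta_\alpha\le1-d_0$. The Cauchy–Schwarz inequality gives

$$\|\hat f_{n,\alpha}-\hat f_n\|_2\ge x^{-1/2}\{2\hat F_n(x/2)-\hat F_n(x)\}\ge c.$$

Lemma A.1 now yields $\mathrm{CV}(\alpha)+Q\ge c$. At level $1$, however, (2.2) gives $n(\mathrm{CV}+Q)=2\int_1^\infty M+2D+O(1)=o(n)$. □

### B.3. The two smallest observations

**Lemma B.5.** *Suppose that $g(0)\ge2$ and that level $2$ is admissible. Put $b=2\vee g(Z_3)$. Then*

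$$\Big|\inf_{2\le\theta\le g(0)}\{\Psi(\theta)+2H(\theta)\}+\frac{\psi(Z_1/Z_2)}{Z_2}\Big|\le C\{bK(2)+g(0)/n\}.$$

*Proof.* Let $g^\circ$ be the function $g$ computed from $Z_1,Z_2$ alone. For $\delta\ge0$, put

$$\theta^\circ=\max_{j=1,2}\frac j{Z_j+\delta},\qquad \mathcal G(\delta)=\frac2{Z_2+\delta}-\int(g^\circ\wedge\theta^\circ)^2.$$

Write $u=Z_1/Z_2$ and $d=\delta/Z_2$. If $d<1-2u$, then $Z_2\mathcal G(\delta)$ is the bracket in the definition of $\psi$. Otherwise it equals $2/(1+d)-4/(1+d)^2$, which has maximum $1/4$ at $d=3$. Thus $\sup\mathcal G=\psi(u)/Z_2$.

For $2\le\theta\le b$ we have $|\Psi+2H|\le4bK(2)$. The supremum of $\mathcal G$ over $\{\theta^\circ\le b\}$ lies in $[0,b]$. Since $K\le2$ on $(b,\infty)$, the levels $\theta>b$ are exactly the values $\theta^\circ>b$, with $\delta=m/\theta$. For such a level,

$$
\begin{aligned}
\Psi(\theta)+2H(\theta)&=\Psi(b)+2\int_b^\theta(K-M)-2\int_b^{\theta_1}L\\
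&=\int(g^\circ\wedge\theta)^2-2\int_b^{\theta_1}L+O(bK(2)).
\end{aligned}
$$

Recall that $\theta_1\ge\theta_*\ge1/(Z_2+\delta)$. If $\theta_1\le b$, then $1/(Z_2+\delta)\le b$, and (A.1) shows that the last integral is $O(b)$.

If $\theta_1>b$, then $M\ge1$, $K=2$ and $L=1$ on $(b,\theta_1]$. In this case (A.2) gives $\theta_1(Z_2+\delta)\le1+2/n$.

In both cases, $\Psi+2H$ equals $-\mathcal G(\delta)$ up to the stated error. □

## Appendix C: Proofs for Section 3

### C.1. Properties of the limit process

Let $\lambda=2+1/k$. We write $\mathbb P_0$ for probabilities when the drift $-t^{k+1}$ is omitted. On $[0,T]$ the two laws are equivalent, and their likelihood ratio has moments of all positive and negative orders. Its second moment is $\exp(CT^{2k+1})$.

**Lemma C.1.** *There is $c>0$, depending only on $k$, such that the following holds for every $\varepsilon>0$ and $b\ge b_0(\varepsilon)$. With probability at least $1-e^{-cb^\lambda}$,*

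$$\Gamma(u)\ge c|u|^\lambda\ \text{ for all }u\le-b,\qquad \inf_{u\le b^\lambda}\Gamma(u)\ge\Gamma(b^\lambda)-\varepsilon b^\lambda.$$

*Proof.* Let $T=(2b)^{1/k}$. A face with slope at least $-b$ can reach beyond $T$ only if $W(t)\ge bt$ for some $t\ge T$. This has probability at most $e^{-b^2T/2}$. Otherwise $\nu[-b,b^\lambda]$ can be computed with any horizon $T'\ge T$.

Under $\mathbb P_0$ with an exponential horizon of mean $T$, this count is Poisson with mean at most

$$\int_0^\infty e^{-t/T}(1\wedge b^\lambda t^{1/2})\,\frac{dt}t\le C\log b.$$

So for some fixed $T'\in[T,2T]$, it exceeds $x=\varepsilon b^\lambda/2$ with $\mathbb P_0$-probability at most $C(C\log b/x)^x$. Restoring the drift by the Cauchy–Schwarz inequality gives, for large $b$,

$$\mathbb P\big(2\nu[-b,b^\lambda]>\varepsilon b^\lambda\big)\le2e^{-b^2T/2}.$$

Next take $t=(b/4)^{1/k}$. For $u\le-b/2$ we have $\mathcal M(u)\ge W(t)+bt/4$. Hence $\int_{-b}^0\mathcal M\ge b^2t/16$, except with probability at most $e^{-b^2t/128}$.

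We may assume that $\varepsilon$ is small. Applying both estimates to $2^jb$, $j\ge0$, gives the first assertion. For the second, note that $\Gamma(b^\lambda)-\Gamma(u)\le2\nu[-b,b^\lambda]$ on $[-b,b^\lambda]$, and that $\Gamma(u)\ge\Gamma(0)$ for $u\le-b$. □

Under $\mathbb P_0$, mark a face with slope $\sigma>0$ and length $t$ by $G=t\sigma^2$. By Proposition 3.1(b), the slopes have intensity $d\sigma/\sigma$ and the marks are independent $\chi_1^2$ variables. Since $\mathcal M(u)=\sum t(\sigma-u)_+$, we have for $0<s_0\le u$

$$\Gamma(s_0)-\Gamma(u)=\mathcal S(u)+J(u)-J(s_0),\tag{C.1}$$

where

$$\mathcal S(u)=\sum_{s_0\le\sigma<u}(G-2),\qquad J(u)=\sum_{\sigma\ge u}G\{1-(1-u/\sigma)^2\}\ge0.$$

Only such increments of $\Gamma$ are used under $\mathbb P_0$.

Put $J_j=\sum_{\sigma\ge e^j}G(1\wedge2e^{j+1}/\sigma)$. For $s_0\le e^j\le u\le e^{j+1}$,

$$J(u)\le J_j,\qquad \Gamma(s_0)-\Gamma(u)\le\mathcal S(e^j)+J_j.\tag{C.2}$$

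The variable $J_j$ is independent of $\mathcal S(e^j)$, and its law does not depend on $j$. Campbell's formula gives $\mathbb E_0e^{J_j/4}<\infty$ and, for $\vartheta<1/2$,

$$\mathbb E_0e^{\vartheta\mathcal S(u)}=(u/s_0)^{\omega(\vartheta)},\qquad \omega(\vartheta)=\frac{e^{-2\vartheta}}{\sqrt{1-2\vartheta}}-1.\tag{C.3}$$

The minimum of $\omega$ is $\omega(1/4)=-\kappa$.

**Lemma C.2.** *Almost surely, $\Gamma$ has a unique minimizer.*

*Proof.* Under $\mathbb P_0$, $\mathcal S(e^j)/j\to-1$ and $J_j/j\to0$ almost surely. Thus $\Gamma(u)\to\infty$ as $u\to\infty$. This event depends only on the path near zero, so it also has probability one with the drift. Lemma C.1 treats $u\to-\infty$ and shows that $\nu$ is locally finite. Since $\Gamma$ is lower semicontinuous, a minimizer exists.

Every minimizer is a slope, because $\mathcal M>0$. If two slopes $\sigma<\sigma'$ were both minimizers, then $\int_\sigma^{\sigma'}\mathcal M$ would be an integer. It suffices to exclude this under $\mathbb P_0$ for each integer horizon.

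Almost surely there is a third face steeper than both. Use Proposition 3.1(a), fix the indices of the three faces, and condition on everything except the increment of the third. While that face remains steeper, the integral is a nonconstant affine function of this normal increment. It is therefore an integer with probability zero. There are countably many choices of indices. □

### C.2. Proofs for Section 3.2

Define $\mathcal M_n(s)=rM(1+rs)$ and $\nu_n(I)=\int_{1+rI}R$.

**Lemma C.3.** *The pair $(\mathcal M_n,\nu_n)$ converges in distribution to $(\mathcal M,\nu)$, for locally uniform convergence in the first coordinate and vague convergence in the second.*

*Proof.* First replace the sample by a unit-rate Poisson process on $[0,T/r^2]$. Put $W_n(t)=r\{N(t/r^2)-t/r^2\}$. We may assume that $W_n\to W$ uniformly on $[0,T]$ almost surely. Then $\mathcal M_n(s)=\max_{t\le T}\{W_n(t)-st\}$ converges locally uniformly.

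Let $\nu^T$ count the slopes for $W$ on $[0,T]$. If $s$ is not one of them, then $W(t)-st$ has a unique maximizer $\mathcal U(s)$. At level $1+rs$, both $r^2Z_K$ and $r^2Z_L$ maximize $W_n(t)-st$ to within $r$. Thus $r^2U$, $r^2K$ and $r^2L$ all converge to $\mathcal U(s)$. Applying (2.1) around each slope gives, for every bounded interval $I$,

$$\liminf_n\nu_n(I)\ge\nu^T(I)\quad\text{almost surely}.\tag{C.4}$$

Identity (B.3) also holds on a bounded window. By uniform integrability,

$$\mathbb E\nu_n(I)=\int_I\mathbb EW_n\big(r^2U(1+rs)\big)\,ds\longrightarrow\int_I\mathbb EW(\mathcal U(s))\,ds.$$

Now $W(\mathcal U(s))$ is the sum of the increments of the faces steeper than $s$. With $\phi$ denoting the standard normal density, Proposition 3.1(a) gives

$$\mathbb EW(\mathcal U(s))=\int_0^T\mathbb E[W(t);W(t)>st]\,\frac{dt}t=\int_0^T\phi(s\sqrt t)\,\frac{dt}{\sqrt t}.$$

By the same proposition, this is the density of $\mathbb E\nu^T$. Hence $\mathbb E\nu_n(I)\to\mathbb E\nu^T(I)<\infty$. Together with (C.4), this proves $\nu_n(I)\to\nu^T(I)$ in $L^1$.

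Next change the intensity to $f_0(t/n)$. The log-likelihood ratio is

$$\int_0^Th_n\,dW_n+r^{-2}\int_0^T(1+rh_n-e^{rh_n})\,dt,\qquad h_n(t)=\frac1r\log f_0\Big(\frac t{nr^2}\Big).$$

The functions $h_n$ are monotone and converge uniformly to $h(t)=-(k+1)t^k$. Integration by parts shows that this expression converges to $\int h\,dW-\frac12\int h^2$. Le Cam's third lemma and the Cameron–Martin theorem give the required convergence with horizon $T$.

On this window, the sample is within total variation distance $T/(nr^2)\to0$ of the Poisson process. Finally, $r^2U(1-sr)=O_p(1)$ for fixed $s$ by Lemma B.3, so we may let $T\to\infty$. □

*Proof of Theorem 3.3.* Uniqueness is Lemma C.2. We first show that $\hat s_n=(\hat\theta_n-1)/r$ is tight. The lower bound is (B.7). Comparison with level $1+sr$, using Lemmas B.1(b), B.2 and B.4, gives

$$\mathbb P(1+se^vr\le\hat\theta_n\le2)\le C(s^{-1/2}+v^{-3})+o(1).$$

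For $\theta\ge2$ we have $V(\theta)\ge-2g(0)K(2)-C$ with high probability, and this bound is $O_p(1)$. On the other hand, $V(1+r^{1/2})\to-\infty$ in probability. This proves tightness.

For fixed $s\ge0$, convexity gives $r^2K(1+rs)\ge\mathcal M_n(s)-\mathcal M_n(s+1)$, whose limit is positive. Hence, uniformly for $\theta=1+rs$ with $s$ in a compact set,

$$m=O_p(r^{-1}),\qquad 1/K(\theta)=O_p(r^2),\qquad \Delta(\theta)=o_p(1).$$

Also $s_1=(\theta_1-1)/r=s-o_p(1)$. Put $\Gamma_n(s)=V(1+rs)-\Psi(1)-2$. Proposition 2.3(a) gives

$$2\nu_n[0,s_1)-o_p(1)\le\Gamma_n(s)+2\int_0^s\mathcal M_n\le2\nu_n[0,s)+o_p(1).$$

Along any subsequence, take a further subsequence and a Skorokhod representation on which $(\hat s_n,\mathcal M_n,\nu_n)$ and the error terms converge almost surely. Let $\hat s$ be the limit of $\hat s_n$. For every $s$ that is not a slope,

$$\Gamma(\hat s)\le\liminf\Gamma_n(\hat s_n)\le\lim\Gamma_n(s)=\Gamma(s).$$

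By left continuity, $\hat s=\xi_k$. The theorem follows from $\hat f_n^{CV}(0)=\hat\theta_n/(1-m/n)$ and $n\hat\alpha_n=m(1-m/n)/\hat\theta_n$, where $rm=\mathcal M_n(\hat s_n)$ and $m/n=o_p(r)$. □

*Proof of Corollary 3.1.* Let $\varepsilon_n\to0$ sufficiently slowly. With probability tending to one, $(\mathcal M_n,\nu_n)$ on a compact set is determined by the observations in $[0,\varepsilon_n]$.

By $C_S3$ and (B.8), the majorant has vertices on both sides of $x_0$ within distance $\varepsilon_n$, with probability tending to one. Then $\hat f_n(x_0)$ is determined by the observations in $[x_0-\varepsilon_n,x_0+\varepsilon_n]$.

The observations in these two intervals are within total variation distance $O(\varepsilon_n)$ of independent Poisson processes. Thus Lemma C.3 and Proposition 3.2 hold jointly, with independent limits; compare the argument for deterministic penalties in [4]. The preceding proof identifies the limit of $\hat s_n$ as a function of $(\mathcal M,\nu)$. Finally, with probability tending to one,

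$$\hat S_n^{CV}(x_0)-S_0(x_0)=\big\{\hat f_n(x_0)-f_0(x_0)-S_0(x_0)r\hat s_n\big\}/\hat\theta_n .$$

Comparing $r$ with $n^{-1/3}$ gives the three cases. □

### C.3. Proof for Section 3.3

*Proof of Theorem 3.4.* The left tail follows from Lemma C.1. For the right tail, take $c$ from that lemma and put $s_0=b^\lambda=c^{-1}\log s$.

Under either law, the faces with slopes at least $s_0$ lie in $[0,1]$, except with probability at most $e^{-s_0^2/2}$. Let $\mathcal E$ be an event determined by these faces. For each $q>1$, Hölder's inequality gives

$$\mathbb P(\mathcal E)\le C_q\{\mathbb P_0(\mathcal E)+e^{-s_0^2/2}\}^{1/q},\tag{C.5}$$

and the same holds with $\mathbb P$ and $\mathbb P_0$ interchanged.

If $\xi_k>s$, then $\inf_{u>s}\Gamma(u)\le\Gamma(s_0)$. By (C.2), (C.3) and Markov's inequality, the $\mathbb P_0$-probability of the latter event is at most

$$C\sum_{j\ge\lfloor\log s\rfloor}(e^j/s_0)^{-\kappa}=s^{-\kappa+o(1)}.$$

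The upper bound follows from (C.5) by letting $q\downarrow1$.

For the lower bound, fix $\varepsilon>0$ and $\vartheta\in(1/4,1/2)$, and put $\beta=\omega'(\vartheta)>0$ and $s'=s^{1+\varepsilon}$. Multiply the intensity of the marked slopes in $[s_0,s')$ by $e^{\vartheta(G-2)}$. The likelihood ratio is

$$\exp\{\vartheta\mathcal S(s')-\omega(\vartheta)\log(s'/s_0)\}.$$

Under the new law, $\mathcal S(u)=\beta\log u+o_p(\log s)$ uniformly on $[s_0,s']$. The variables $J_j$ have bounded second moments, so $\sup_{[s_0,s']}J=o_p(\log s)$. By (C.1), the event

$$\mathcal E=\Big\{\Gamma(s')<\inf_{[s_0,s]}\Gamma,\quad \Gamma(s')<\Gamma(s_0)-\tfrac12\beta\log s\Big\}$$

has probability tending to one under this law. Therefore

$$\mathbb P_0(\mathcal E)\ge s^{-(1+\varepsilon)\{\vartheta\beta-\omega(\vartheta)\}-o(1)}.$$

By Lemma C.1, $\inf_{u\le s_0}\Gamma(u)\ge\Gamma(s_0)-\frac12\beta\log s$ except with probability at most $1/s$. Thus $\mathbb P(\xi_k>s)\ge\mathbb P(\mathcal E)-1/s$. Apply the reverse form of (C.5), and let $q\downarrow1$, $\varepsilon\downarrow0$ and $\vartheta\downarrow1/4$. The exponent tends to $\kappa<1$. □

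### C.4. Proofs for Section 3.4

*Proof of Theorem 3.5.* We first show that $\mathbb P(\hat\theta_n>2)\sim c_*y^{-2}$. The set

$$\{(z_1,z_2):0<z_1<z_2,\ \psi(z_1/z_2)/z_2>x\}\tag{C.6}$$

has area $c_*/x^2$ and is contained in $\{z_2<1/x\}$.

*Upper bound.* Fix $\zeta\in(0,1/4)$, put $d'=r^{1-\zeta}$, and take $\eta$ small enough that $n^\eta\le r^{-1/2}$. By (B.2) and Lemmas B.1, B.2 and B.4, there is an event $\Omega_n$ of probability $1-o(y^{-2})$ on which:

- parts (a) and (b) of Lemma B.4 hold, and $\hat\theta_n\ge1-rn^\eta$;
- $K(2)\le y^{1/12}$ and $g(Z_3)\le y^{3/4}$;
- $\Psi(1+d)-\Psi(1+d')\ge(1-\zeta)\log(d/d')$ for all $d\in[r^{1/2},1]$.

On $\Omega_n$, comparison with level $1+d'$ excludes $[1+r^{1/2},2]$. Also $V(1+d')\le-(1-\zeta)^2y+C$, whereas $V\ge-2y^{7/12}-C$ on $[2,y^{1/2}]$. Hence, on $\Omega_n$,

$$|\hat\theta_n-1|\le r^{1/2}\quad\text{or}\quad\hat\theta_n>y^{1/2}.\tag{C.7}$$

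By Lemma B.5, the second alternative requires $\psi(Z_1/Z_2)/Z_2>(1-3\zeta)y$. The density of $(Z_1,Z_2)$ is at most one. Thus (C.6) gives

$$\limsup y^2\,\mathbb P(\hat\theta_n>2)\le c_*(1-3\zeta)^{-2}.$$

*Lower bound.* For fixed $s$, Lemma B.3, summed dyadically, gives $\inf_{[1-d_0,1+sr]}\Psi\ge\Psi(1+sr)-O_p(1)$. Combining this with Lemmas B.1(c) and B.2, and letting $s\to\infty$, we obtain

$$\inf_{[1-d_0,2]}\Psi\ge-\{1+o_p(1)\}y.\tag{C.8}$$

Use a tilde for functions computed from $nX_3,\dots,nX_n$, and put $a_n=1+y^{-1/4}$. Let $\tilde\Omega_n$ be the event that

$$\min_{i\ge3}nX_i>\frac1y,\quad \tilde M(a_n)\ge1,\quad \tilde K(a_n)\le y^{3/4},\quad \inf_{[1-d_0,2]}\tilde\Psi\ge-(1+\zeta)y.$$

These functions differ from those for sample size $n-2$ only by multiplication of the levels by $n/(n-2)$. Therefore (C.8), (B.2) and Lemmas B.1(a) and B.2 give $\mathbb P(\tilde\Omega_n)\to1$.

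Let $\mathcal E_{12}$ be the intersection of $\tilde\Omega_n$ with the independent event that $(nX_1,nX_2)$ lies in (C.6) for $x=(1+2\zeta)y$. Then

$$\mathbb P(\mathcal E_{12})\sim c_*\{(1+2\zeta)ny\}^{-2}.$$

On $\mathcal E_{12}$, the two smallest observations are $X_1<X_2$. For $a\le a_n$, the inequality $\tilde M(a)\ge1$ implies $K=\tilde K+2$ and $L=\tilde L+2$, so $R=\tilde R$. For $a>a_n$, we have $R\le y^{3/4}+2$. Since $M\ge\tilde M$, it follows that $\Psi\ge\tilde\Psi-o(y)$ on $(0,2]$.

Thus, on $\mathcal E_{12}\cap\Omega_n$, we have $V\ge-(1+\zeta)y-o(y)$ on $[1-rn^\eta,2]$. Lemma B.5 gives $\inf_{\theta\ge2}V\le-(1+2\zeta)y+o(y)$, so $\hat\theta_n>2$. The $n(n-1)$ events obtained by relabeling $\mathcal E_{12}$ are disjoint, and hence

$$\mathbb P(\hat\theta_n>2)\ge n(n-1)\mathbb P(\mathcal E_{12})-\mathbb P(\Omega_n^c).$$

Letting $\zeta\downarrow0$ proves $\mathbb P(\hat\theta_n>2)\sim c_*y^{-2}$.

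*Conclusion.* We have $y\sim(\log n)/(2+1/k)$, and $\hat f_n^{CV}(0)=\hat\theta_n\{1+O(n^{-1/2})\}$ on $\Omega_n$. The first assertion of the theorem now follows from (C.7).

Under $C_S3$, apply (B.8) to difference quotients of width $n^{-1/8}$. This gives $|\hat f_n(x_0)-f_0(x_0)|\le Cn^{-1/8}$ with high probability. On this event, the first alternative in (C.7) makes the error of $\hat S_n^{CV}(x_0)$ polynomially small. Under the second alternative, $\hat S_n^{CV}(x_0)\le1/(x_0y^{1/2})\to0$. The error never exceeds one, so the second assertion follows. □

*Proof of Corollary 3.2.* By Theorem 3.3, with probability tending to one the smallest unrestricted minimizer lies in the restricted range. The two sets of minimizers then coincide, so the limit distributions are unchanged.

Recall that $n\alpha=m(1-m/n)/\theta$. By Lemmas B.1(a) and B.2, $M(1+n^{-\varepsilon/2})\le n^{3\varepsilon/4}$ with high probability. Every level in the restricted search is then at most $1+n^{-\varepsilon/2}$.

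Choose $\varepsilon<\varepsilon'<k/(2k+1)$. The same lemmas give $M(1)\ge M(1+n^{-\varepsilon'})\ge n^{(\varepsilon+\varepsilon')/2}$ with high probability, so level $1$ belongs to the restricted search. The proof of (B.7) used only comparisons with this level, and therefore still applies.

Hence the selected level is within $O(n^{-c})$ of $1$ with high probability. The bound on $\hat f_n(x_0)$ in the preceding proof completes the argument. □
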